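# When Is LRU Optimal for Multicore Caching? Two Models of Locality under Cyclic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p$ cores share a cache of $k$ pages, a miss stalls one core while the others run on, so the eviction policy determines how requests interleave. Kamali and Xu introduced cyclic analysis to compare deterministic online policies in this setting. Their main theorem states that Least-Recently-Used (LRU) is better than every other lazy policy on inputs with locality of reference. We show that the answer depends on whether locality is measured in timesteps or in requests.

If locality is measured in timesteps, on each algorithm's own schedule, LRU is no worse than any online algorithm, lazy or not. A single mapping proves this for all upper-bound constraints on working-set sizes, and it preserves the completion time of every core. No other lazy algorithm is optimal under all such constraints.

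If locality is measured in requests, as Kamali and Xu define it, their theorem is false. We determine what replaces it for total time and $k\ge 2p\ge4$. LRU with one pinned page is optimal up to an additive constant for every locality function. LRU itself is either optimal up to an additive constant or worse by a constant factor, and an explicit condition on the locality function decides which. The constants depend on the model parameters but not on the input.

## 1 Introduction

The cores of a modern processor compete for a shared cache. In the *free-interleaving model* [13], a core that misses waits $\tau$ timesteps for its page, and the other cores proceed in the meantime. One eviction can therefore change the order of all later requests. Competitive analysis says little here, since no lazy online algorithm is competitive [9].

**Beyond worst-case analysis.** Bijective analysis [3] compares two online algorithms by matching the inputs of one to inputs of the other. For a single core, Angelopoulos and Schweitzer [5] proved that LRU is optimal under this measure in the *Max-Model* of locality [2], where any $w$ consecutive requests contain at most $f(w)$ distinct pages. Kamali and Xu [10] introduced *cyclic analysis*, in which matched inputs may differ in length. Their Theorem 5.2 states that LRU is strictly better than every other lazy algorithm in a multicore Max-Model. We know of no later result on this question.

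**Requests and timesteps.** With several cores, a window of size $w$ can mean $w$ consecutive requests of each core, or it can mean $w$ consecutive timesteps. The definition in [10] uses requests, while the exchange argument there works with timesteps. The two choices turn out to have different optimal algorithms.

### 1.1 Contributions

Throughout, the page universe is finite and every core has at least one request. Algorithms are deterministic, fetch only on demand, and never evict a page while it is being served.

**Optimality of LRU with locality in the schedule.** For every online algorithm $\mathcal A$, we map the executions of $\mathcal A$ injectively to executions of LRU. Every core finishes at the same time as before, and no time interval contains more distinct pages than before (Theorem 4.1).

It follows that LRU is optimal under cyclic analysis when locality is imposed on each algorithm's own schedule (Theorem 4.2). This conclusion goes beyond the one stated in [10] in three ways. It covers non-lazy algorithms, it holds for makespan as well as total time, and it holds for every upper-bound constraint on working-set sizes. Each other lazy algorithm is strictly worse under some such constraint.

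**Beating LRU with locality in the input.** In the Max-Model as defined in [10], we give a counterexample to their Theorem 5.2 and to its non-strict version (Proposition 5.1). We then solve this model up to an additive constant, for total time and $k\ge2p\ge4$ (Theorem 5.1).

Let PIN be the variant of LRU that never evicts the first page requested by the first core. For every locality function $f$ and every online $\mathcal A$, some bijection $\pi$ on the inputs consistent with $f$ satisfies
$$\mathrm{PIN}(R)\le \mathcal A(\pi(R))+O(1).$$
LRU has the same guarantee exactly when $f$ is not *restrictive* (Definition 5.1). For example, $f(w)=p+\log_2w$ is restrictive whenever there are more than $k$ pages. For restrictive $f$, there are $\varepsilon>0$ and a bijection $\pi$ with
$$\mathrm{PIN}(R)\le(1-\varepsilon)\,\mathrm{LRU}(\pi(R))+O(1).$$
The same holds with First-In-First-Out (FIFO) or Flush-When-Full (FWF) in place of LRU. The constants depend on $p,k,\tau,f$ and the number of pages.

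**Map.** Section 2 defines the problem, and Section 3 reduces cyclic analysis to counting. Sections 4 and 5 treat the two models of locality. Section 6 discusses related work and the origin of our tools, and Section 7 lists open questions. Appendix A proves two counting lemmas.

## 2 Problem definition

We work in the model of [10, 13]. There are $p\ge2$ cores $P_1,\dots,P_p$, a cache with $k\ge p$ slots, a fetch delay $\tau\ge2$, and a finite universe $U$ of pages. All of these are constants.

**Input description.** An input is a tuple $R=(R_1,\dots,R_p)$ of nonempty finite sequences over $U$. We write $x^n$ for $n$ consecutive requests to $x$.

**Serving inputs.** In each step $t=1,2,\dots$, every core that is neither waiting nor finished issues its next request. Let $C_t$ be the set of pages that hold a slot in step $t$, including those being fetched, and let $C_0=\emptyset$.

A request in step $t$ to a page outside $C_{t-1}$ starts a fetch that occupies steps $t,\dots,t+\tau-1$. Every request to a page being fetched waits through the last step of that fetch. Any other request is a hit and takes one step.

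**Schedule.** The *schedule* has a cell $(i,t)$ for each step $t$ up to the completion time $T_i$ of $P_i$. The cell holds the page that $P_i$ requests or waits for in that step. Let $S_t$ be the set of pages in column $t$, which is empty once all cores have finished. These pages are *served* in step $t$.

**Algorithms.** An online algorithm sees the requests issued up to step $t$ and chooses $C_t$ with
$$S_t\subseteq C_t\subseteq C_{t-1}\cup S_t,\qquad |C_t|\le k.$$
It is *lazy* if it always evicts as few pages as possible.

LRU is lazy and evicts the pages served least recently, like the tag-based LRU of [10]. It may break ties by any online rule. Equivalently, LRU is a lazy algorithm under which no uncached page has been served more recently than a cached one. FIFO is lazy and evicts the pages outside $S_t$ that entered the cache first. FWF sets $C_t=S_t$ when $|C_{t-1}\cup S_t|>k$, and otherwise evicts nothing.

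For a fixed algorithm, *the schedule determines the input*. Indeed, the columns before $t$ determine by induction which cores are waiting in step $t$, and the other cells of column $t$ are new requests.

**Cost model.** Unless stated otherwise, the cost $\mathcal A(R)$ is the *total time* $\sum_iT_i$. The *makespan* is $\max_iT_i$.

## 3 Cyclic analysis by counting

Suppose that each algorithm $\mathcal A$ has an infinite set $\mathcal I_{\mathcal A}$ of admissible inputs. In [10] and in Section 5, this set is the same for all algorithms. In Section 4 it depends on the algorithm.

**Definition 3.1 (Cyclic analysis).** We write $\mathcal A\preceq_c\mathcal B$ if some bijection $\pi:\mathcal I_{\mathcal A}\to\mathcal I_{\mathcal B}$ satisfies $\mathcal A(R)\le\mathcal B(\pi(R))$ for all $R$. We write $\mathcal A\prec_c\mathcal B$ if, in addition, $\mathcal B\preceq_c\mathcal A$ fails.

Let $N_{\mathcal A}(T)$ be the number of inputs in $\mathcal I_{\mathcal A}$ of cost at most $T$. This number is finite. The next lemma is the infinite form of the familiar link between bijective analysis and stochastic dominance [4].

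**Lemma 3.1.** *Let $g$ be nondecreasing. A bijection with $\mathcal A(R)\le g(\mathcal B(\pi(R)))$ for all $R$ exists if and only if $N_{\mathcal B}(T)\le N_{\mathcal A}(g(T))$ for all $T$.*

*Proof.* If $\pi$ exists, then $\pi^{-1}$ injects the inputs counted by $N_{\mathcal B}(T)$ into those counted by $N_{\mathcal A}(g(T))$. Conversely, sort both sets by cost and match them in order. If the $j$th input of $\mathcal B$ costs $T$, then $N_{\mathcal A}(g(T))\ge j$, so the $j$th input of $\mathcal A$ costs at most $g(T)$. ∎

## 4 Advantage of LRU with locality in the schedule

### 4.1 Preliminaries

The *working-set sizes* [6] of a schedule are the numbers
$$W(s,t)=|S_s\cup\dots\cup S_t|\qquad(1\le s\le t).$$

**Definition 4.1 (Locality constraint).** A *locality constraint* is a condition on $W$ that is preserved when values of $W$ decrease, and that holds for all schedules using a single page. An input is admissible for $\mathcal A$ if its schedule under $\mathcal A$ meets the condition.

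The *schedule Max-Model* requires $W(s,t)\le f(t-s+1)$ for all $s\le t$. Upper bounds on weighted sums of working-set sizes are also locality constraints.

**Definition 4.2 (Visits).** Let $[a,b]$ be a maximal interval of steps in each of which page $x$ is served. The cells that hold $x$ in these steps form a *visit*, which starts at $a$. The visit is *slow* if, for each of its cells $(i,t)$ with $t<a+\tau-1$, it also contains $(i,t+1)$. Otherwise it is *quick*. The *shape* of a schedule is the partition of its cells into visits, with the page names erased.

The shape determines the completion times and which visits are quick.

**Lemma 4.1.** *A fetch can start only in the first step of a visit, and that visit is slow. Hence the page of a quick visit starting at $t$ lies in $C_{t-1}$.*

*Proof.* If a fetch of $x$ starts at $t$, then $x\notin C_{t-1}\supseteq S_{t-1}$, so a visit starts at $t$. Every core that requests $x$ during the fetch stays on $x$ through step $t+\tau-1$. ∎

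**Ranks.** At the beginning of step $t$, list $U$ from most to least recently served, with pages never served at the end. Break ties in favor of $C_{t-1}$, and then by a fixed order on $U$.

Let $X_1,\dots,X_m$ be the visits that start at $t$. Put the quick ones first, and order each group by the smallest core that the visit occupies in column $t$. For $j=1,\dots,m$, let the *rank* $r(X_j)$ be the current position of the page of $X_j$, and then move that page to the front.

**Lemma 4.2.** *For $s<t$, the value $W(s,t)$ is obtained from $d=W(s,t-1)$ by applying*
$$d\leftarrow d+\mathbf 1[r(X_j)>d]\qquad(j=1,\dots,m).$$
*The result is nondecreasing in $W(s,t-1)$ and in each rank.*

*Proof.* The pages counted so far occupy the first $d$ positions, and each move to the front preserves this. Visits that continue from step $t-1$ are already counted. Finally, $d+\mathbf 1[r>d]$ is nondecreasing in both integers $d$ and $r$. ∎

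### 4.2 Mapping executions to LRU

The idea is to keep the shape and rename the visits. A slow visit can be realized with any page, because $\tau$ hits look like one miss, as observed in [10]. A quick visit needs a cached page. We therefore replace its rank in the whole list by its rank among the cached pages, which is no larger.

**Theorem 4.1.** *For every online algorithm $\mathcal A$ there is an injection $\varphi$ from the set of all inputs to itself with the following property. The schedule of $\mathcal A$ on $R$ and the schedule of LRU on $\varphi(R)$ have the same shape, and their respective working-set sizes $W$ and $W'$ satisfy $W'(s,t)\le W(s,t)$ for all $s\le t$.*

*Proof.* **Encoding.** Run $\mathcal A$ on $R$, and let $X_1,\dots,X_m$ be the visits that start at $t$. If $X_j$ is slow, put $r'(X_j)=r(X_j)$. If it is quick, let $r'(X_j)$ be the number of pages of $C_{t-1}$ in the first $r(X_j)$ positions when $X_j$ is processed.

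Put $q=|S_{t-1}|$, with $S_0=\emptyset$. When $X_j$ is processed, the first $q+j-1$ positions hold $S_{t-1}$ and the pages of $X_1,\dots,X_{j-1}$. The page of $X_j$ is not among them. If $X_j$ is quick, then so are the earlier visits, so all these pages and the page of $X_j$ lie in $C_{t-1}$. Therefore
$$q+j\le r'(X_j)\le r(X_j),\qquad\text{and}\qquad r'(X_j)\le|C_{t-1}|\ \text{ if $X_j$ is quick.}\tag{1}$$

**Building the LRU execution.** We fill the same shape column by column, and use primes for the new schedule and cache. After column $t$ we maintain two invariants:

1. The filled columns have the prescribed partition into visits, and LRU produces them on the requests chosen so far.
2. $W'(s,t)\le W(s,t)$ for all $s\le t$, with equality for $s=1$.

To fill column $t$, form the list of the LRU execution. For $j=1,\dots,m$, give $X_j$ the page at position $r'(X_j)$ and move that page to the front. Continuing visits keep their pages. By the lower bound in (1), the new pages are distinct and lie outside $S'_{t-1}$. So no two visits merge.

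LRU's cache $C'_{t-1}$ is an initial segment of its list. By the second invariant,
$$|C'_{t-1}|=\min\{k,W(1,t-1)\}\ge|C_{t-1}|,$$
where $W(1,0)=0$. Quick visits are processed first, so by (1) they only permute this segment. Thus every quick visit receives a page of $C'_{t-1}$. Continuing visits have pages in $S'_{t-1}\subseteq C'_{t-1}$. It follows that LRU starts fetches only in the first steps of slow visits.

By the definition of a slow visit, a core that must wait in step $t$ has a cell in column $t$, and this cell holds the awaited page. Every other core with a cell in column $t$ issues a request for the page in that cell. Cores without a cell have finished. This proves the first invariant.

The shape determines $W(t,t)$. For $s<t$, the inequality in the second invariant follows from Lemma 4.2 and $r'\le r$. For $s=1$, a quick visit adds no new page in either execution, and a slow visit has the same rank in both. So equality persists.

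Let $\varphi(R)$ be the input obtained in this way.

**Injectivity.** Running LRU on $\varphi(R)$ reveals the shape and all values $r'$. Suppose that the schedule of $\mathcal A$ has been recovered before column $t$. Since $\mathcal A$ is online, we know $C_{t-1}$ and its list. A slow visit has the page at position $r'$ of the current list, and a quick visit has the $r'$th page of $C_{t-1}$ in that list. This recovers column $t$. The whole schedule then determines $R$. ∎

**Theorem 4.2.** *Let the cost be total time or makespan.*

1. *Under every locality constraint, $\mathrm{LRU}\preceq_c\mathcal A$ for every online algorithm $\mathcal A$.*
2. *If $\mathcal A$ is lazy and is not LRU under any tie-breaking rule, then $\mathrm{LRU}\prec_c\mathcal A$ under some locality constraint.*

*Proof.* The map $\varphi$ preserves cost and injects $\mathcal I_{\mathcal A}$ into $\mathcal I_{\mathrm{LRU}}$, so Lemma 3.1 gives part 1. Since $\varphi$ is injective on all inputs, the relation is strict as soon as some $R\notin\mathcal I_{\mathcal A}$ has $\varphi(R)\in\mathcal I_{\mathrm{LRU}}$.

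For part 2, some execution of $\mathcal A$ has a step $t$ after which an uncached page $x$ is more recent than some cached page. Among the cached pages strictly older than $x$, let $y$ come first in the list for step $t+1$. By the tie-breaking rule, every page ahead of $y$ is strictly more recent than $y$.

Form $R$ by dropping all requests issued after step $t$ and appending $y$ to a core that is active in step $t$. Say this request is issued in step $u$. By laziness $C_{u-1}=C_t$, so the request is a hit and forms a quick visit.

Let $s-1$ be the previous step in which $y$ was served, and put $d=W(s,u-1)\ge1$. The visit has $r=d+1$. It has $r'\le d$, because $x$ is ahead of $y$ and uncached. Lemma 4.2 gives $W(s,u)=d+1$ and $W'(s,u)\le d$. So the constraint $W(s,u)\le d$ excludes $R$ for $\mathcal A$ and admits $\varphi(R)$ for LRU. ∎

**Example.** Strictness also occurs in the schedule Max-Model. Let $3\le k<|U|$. Let $f$ be nondecreasing with $f(w)\ge\min\{w,k\}$ for all $w$, and suppose that $f(k+\tau)<k+1\le f(L)$ for some $L$. Let every core request
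$$x\;y\;a_1^L\;a_2\cdots a_{k-2}\;x\;b\;y.$$
FIFO evicts $x$ for $b$ and then hits on $y$. Its last $k+\tau$ steps contain $k+1$ pages, so the input is inadmissible. The map $\varphi$ replaces the last $y$ by $a_1$. In the image, any interval with $k+1$ pages contains the whole block $a_1^L$, so the image is admissible. Hence $\mathrm{LRU}\prec_c\mathrm{FIFO}$.

## 5 Advantage of pinned LRU with locality in the input

### 5.1 Preliminaries

We now turn to the Max-Model of [10]. A *window of size $w$* consists of one run of at most $w$ consecutive requests from each core. When every sequence has at least $w$ requests, this gives the same constraint as the runs of exactly $w$ requests used in [10]. An input is *consistent* with $f$ if, for all $w$, every window of size $w$ has at most $f(w)$ distinct pages.

Since [10] assumes long sequences, we fix an arbitrary constant $n_0\ge1$. For all algorithms, the admissible set $\mathcal I^f$ consists of the consistent inputs with at least $n_0$ requests per core.

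As in [10], $f$ is nondecreasing, $f(1)=p$, and $f$ skips no integer value. Our proofs do not need concavity. Put
$$F(w)=\min\{\lfloor f(w)\rfloor,|U|\},\qquad M=\max_wF(w),\qquad L=\min\{w:F(w)=M\}.$$
Then $F(w)\le p+w-1$, and a consistent input uses at most $M$ pages. Constants in this section may depend on $p,k,\tau,|U|,f$ and $n_0$.

**Definition 5.1 (Restrictive function).** The function $f$ is *restrictive* if $M>k$, $F(2)\ge3$, and $F(w)\le w$ for some $w<M$.

The first condition says that inputs can overflow the cache. The second follows from the first when $p\ge3$. The third says that $f$ constrains a core even when all other cores repeat one common page.

**Definition 5.2 (PIN).** For $k>p$, PIN is the lazy algorithm that never evicts the first page requested by $P_1$, and otherwise evicts the least recently served pages.

**Definition 5.3 (Forgetful algorithm).** An algorithm is *forgetful* if there is a constant $J$ such that a page is out of the cache once $J$ fetches have started after the last step in which it was served.

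LRU, FIFO and FWF are forgetful with $J=k$. While an unserved page $x$ stays in the cache, none of them evicts a page whose fetch started after $x$ was last served. So $k$ such fetches would require $k+1$ slots.

### 5.2 LRU is not optimal

**Proposition 5.1.** *Let $p=2$ and $3\le k<|U|$. Let $f$ be the concave function with $f(1)=2$ and $f(w)=2+w/2$ for $w\ge2$. There is a lazy algorithm $\mathcal A$ for which $\mathrm{LRU}\preceq_c\mathcal A$ fails on $\mathcal I^f$.*

*Proof.* Take distinct pages $c,x_1,\dots,x_k$, and read indices modulo $k$. Let $m\ge\max\{3k+1,n_0\}$ and $\ell=(m-k)(\tau+1)+2-\tau$, so that $\ell\ge2m$. Consider
$$H=\big(c^{\ell},\ \ x_1^2x_2^2\cdots x_{m-1}^2x_m\big).$$
Under LRU, $P_1$ finishes in step $(m-k)(\tau+1)+1$. By induction, the $j$th block of $P_2$ starts with a miss in step $(j-1)(\tau+1)+1$. For $k\le j\le m$, the cache before that miss is $\{c,x_{j-k+1},\dots,x_{j-1}\}$, and $x_{j-k+1}$ was last served in step $(j-k+1)(\tau+1)$. So LRU evicts $x_{j-k+1}$ if $j<m$, and it evicts $c$ if $j=m$.

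Let $\mathcal A$ follow LRU, except that after exactly this history it evicts $y=x_{m-k+1}$ instead of $c$. The costs of the two algorithms can differ only on inputs that extend the second sequence of $H$. Let $T$ be their common cost on $H$. A proper extension costs at most $T+1$ exactly when it adds a single hit. The two caches differ only in that $\mathcal A$ holds $c$ and LRU holds $y$.

The extension by $c$ is consistent, since $w$ consecutive requests of $P_2$ contain at most $1+\lfloor w/2\rfloor$ pages other than $c$. The extension by $y$ is not, since $c,x_{m-1},x_m,y$ lie in a window of size $3$. Thus $N_{\mathcal A}(T+1)=N_{\mathrm{LRU}}(T+1)+1$, and Lemma 3.1 applies. ∎

The example involves no ties. It also works if the runs of a window must start at the same index in every sequence.

It locates the gap in [10] as well. The first lemma of their Section 5 asserts that if exchanging two pages in a suffix destroys consistency, then the suffix requests the more recent of the two. Here the suffix is the single request $c$, and exchanging $c$ with the more recent page $y$ destroys consistency.

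### 5.3 Counting inputs with locality

Until Theorem 5.1, assume $M>k\ge2p$. The example suggests the right structure. A page requested by one core can be placed in a window with any run of another core, so the second core can request it without using up its allowance of distinct pages.

**Rank codes.** Fix a set $V$ of $M$ pages and an *anchor* $c\in V$. A sequence over $V$ is *$c$-local* if each run of $w$ requests has at most $F(w)-1$ distinct pages other than $c$.

Keep $V\setminus\{c\}$ in a move-to-front list with a fixed initial order. Encode a request to $c$ by $0$, and any other request by the current position of its page. This is a bijection between sequences over $V$ and words over $\{0,\dots,M-1\}$.

As in Lemma 4.2, a run with code $u$ has $\delta(u)$ distinct pages other than $c$, where $\delta$ is $0$ on the empty word and
$$\delta(ur)=\delta(u)+\mathbf 1[r>\delta(u)].$$
So the codes of $c$-local sequences form the set $D$ of words in which every nonempty contiguous subword $u$ has $\delta(u)\le F(|u|)-1$. Only subwords shorter than $L$ can violate this condition, and $L\ge2$. The set $D$ is closed under lowering letters and under adding zeros at either end. It contains all words over $\{0,1\}$.

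A *state* is a word of length $L$ in $D$. The state of a sequence with code $\gamma\in D$ consists of the last $L$ letters of $0^L\gamma$. For a state $s$ and a letter $r$ with $sr\in D$, let $s\cdot r$ be the last $L$ letters of $sr$.

Finally, put $\kappa(r)=1$ for $r<k$ and $\kappa(r)=\tau$ for $r\ge k$, and extend $\kappa$ additively to words.

**Lemma 5.1.** *There are $z\in(0,1)$ and a positive function $h$ on states with the following properties, where $h(s\cdot r)$ means $0$ if $sr\notin D$.*

*(a) $h(s)=\sum_rz^{\kappa(r)}h(s\cdot r)$ for every state $s$.*

*(b) $h(s\cdot0)\ge h(s\cdot1)\ge\dots\ge h(s\cdot(M-1))$ for every state $s$.*

*(c) If $f$ is restrictive, then $h(e\cdot0)>h(e\cdot k)$ for the state $e=1^L$.*

*Proof.* Let $Q(z)$ be the matrix on states whose nonzero entries are $z^{\kappa(r)}$ in positions $(s,s\cdot r)$. It is irreducible for $z>0$, since appending zeros leads from any state to $0^L$, and appending $s$ leads from $0^L$ to $s$. Its spectral radius is continuous in $z$ and is $0$ at $z=0$. At $z=1$ it is at least $2$, because of the states in $\{0,1\}^L$. Choose $z$ with spectral radius $1$. The Perron–Frobenius theorem gives a positive $h$ with $Q(z)h=h$, which is (a).

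Iterating (a) $n\ge L$ times gives
$$h(s)=\sum_{|\gamma|=n,\ s\gamma\in D}z^{\kappa(\gamma)}\,h(\text{last $L$ letters of }\gamma).\tag{2}$$
The summands are positive and do not depend on $s$. Lowering a letter of $s$ can only add summands, which proves (b).

For (c), let $w$ be least with $F(w)\le w$. Then $3\le w\le M-1$ and $F(w)=w$. Put $\gamma=(M-1)^{w-2}\,0^L$. Every subword $u$ of $(e\cdot0)\gamma$ has
$$\delta(u)\le\min\{|u|,w-1\}\le F(|u|)-1,$$
so $\gamma$ contributes to (2) for $e\cdot0$. The word $1\,k\,(M-1)^{w-2}$ has length $w$ and $\delta=w>F(w)-1$, so $\gamma$ does not contribute for $e\cdot k$. ∎

Write $h_{\min}$ and $h_{\max}$ for the extreme values of $h$ on states.

**Lemma 5.2.** *$N_{\mathrm{PIN}}(T)=\Omega(z^{-T})$. If $f$ is not restrictive, then also $N_{\mathrm{LRU}}(T)=\Omega(z^{-T})$.*

*Proof.* Generate a random word from state $0^L$ by choosing letter $r$ in state $s$ with probability $z^{\kappa(r)}h(s\cdot r)/h(s)$. Stop when $\kappa$ first exceeds $T-\tau$, where $T\ge\tau$. Every outcome lies in $D$, has $\kappa\le T$, and has probability at most $z^{T-\tau}h_{\max}/h_{\min}$. Hence $D$ has $\Omega(z^{-T})$ words with $\kappa\le T$.

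Let $\sigma$ be a $c$-local sequence with code $\gamma$. Let every core request $c^{n_0}$, and let $P_2$ continue with $\sigma$. This input is in $\mathcal I^f$. PIN holds $c$ and the $k-1$ most recent other pages. So a letter below $k$ is a hit, unless it is the first request to its page. The cost is at most $\kappa(\gamma)+M\tau+p(n_0+\tau)$, which proves the first claim.

If $f$ is not restrictive, there are two cases.

**Case 1: $F(2)=2$.** Two different pages other than $c$ are never adjacent in $\sigma$. So every miss in $\sigma$ directly follows a request to $c$. LRU never evicts $c$, and it agrees with PIN on these inputs.

**Case 2: $F(w)>w$ for all $w<M$.** Every sequence over $V$ is $c$-local, and every word is in $D$. Encode $\sigma$ instead by the positions $0,\dots,M-1$ in a move-to-front list of all of $V$, with $c$ initially in front. The same cost bound holds for LRU with this code. ∎

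The matching upper bounds are proved in Appendix A. There we give each partial execution a weight, using one factor $h$ per core. By Lemma 5.1(b), no algorithm can make the total weight grow. A fixed fraction of the weight is lost at regular intervals while two cores are active. For forgetful algorithms and restrictive $f$, this loss continues with only one active core.

**Lemma 5.3.** *There is a constant $C$ such that $N_{\mathcal A}(T)\le Cz^{-T}$ for all online algorithms $\mathcal A$ and all $T\ge0$.*

**Lemma 5.4.** *If $f$ is restrictive and $\mathcal A$ is forgetful, then $N_{\mathcal A}(T)=O(z^{-(1-\varepsilon)T})$ for some $\varepsilon\in(0,1)$.*

**Theorem 5.1.** *Let $k\ge2p\ge4$, let $f$ be any function as in Section 5.1, and let the cost be total time.*

1. *There is a constant $b$ such that every online algorithm $\mathcal A$ admits a bijection $\pi$ of $\mathcal I^f$ with $\mathrm{PIN}(R)\le\mathcal A(\pi(R))+b$ for all $R$.*
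2. *If $f$ is restrictive and $\mathcal A$ is forgetful, there are $\varepsilon>0$, $b'$ and a bijection $\pi$ of $\mathcal I^f$ with $\mathrm{PIN}(R)\le(1-\varepsilon)\mathcal A(\pi(R))+b'$ for all $R$. This applies to LRU, FIFO and FWF.*
3. *Part 1 holds with LRU in place of PIN if and only if $f$ is not restrictive.*

*Proof.* If $M\le k$, then $f$ is not restrictive and lazy algorithms never evict. On an input with $n$ requests they pay at most $n+pM\tau$, while every algorithm pays at least $n$. The identity map proves parts 1 and 3.

Now let $M>k$. By Lemmas 5.2 and 5.3, a large enough $b$ gives $N_{\mathcal A}(T)\le N_{\mathrm{PIN}}(T+b)$ for all $\mathcal A$ and $T$. The same holds with LRU in place of PIN if $f$ is not restrictive. In the setting of part 2, Lemmas 5.2 and 5.4 give $N_{\mathcal A}(T)\le N_{\mathrm{PIN}}((1-\varepsilon)T+b')$ for a large enough $b'$. Lemma 3.1 supplies the bijections.

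Finally, if $f$ is restrictive, then $N_{\mathrm{LRU}}(T+b)/N_{\mathrm{PIN}}(T)\to0$ for every $b$. By Lemma 3.1, LRU fails part 1 against $\mathcal A=\mathrm{PIN}$. ∎

## 6 Related models and techniques

Other work on shared caches lets an algorithm control the schedule or the allocation of the cache, and uses competitive analysis [1, 7]. Those results do not compare online policies with each other under free interleaving.

For one core, the closest results are the optimality of LRU under bijective analysis [5] and under stochastic dominance [8]. The order of requests there does not depend on the algorithm. Comparing algorithms through a bijection up to a factor is due to Angelopoulos, Renault and Schweitzer [4].

Our ranks are the stack distances of Mattson et al. [14]. Lowering ranks to compare an algorithm with LRU appears in Young's version [16] of the proof by Koutsoupias and Papadimitriou [11] that LRU is optimal against a diffuse adversary. Trading a miss for repeated hits comes from [10]. Theorem 4.1 combines these ideas through visits, which handle overlapping fetches and keep the map injective.

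The weights in Section 5 follow Shannon's method for counting constrained sequences whose symbols have unequal durations [15]. The loss of weight in Appendix A is modeled on the fact that forbidding a word lowers the entropy of an irreducible shift of finite type [12].

## 7 Conclusions

LRU is optimal under cyclic analysis when locality is a property of the schedule. When locality is a property of the input, it can lose a constant factor, and for total time and $k\ge2p$ one pinned page restores optimality up to an additive constant.

We do not know whether some online algorithm is exactly optimal in the input model. Makespan in that model is also open. The proof of Lemma 5.3 shows that the optimal count under total time is dominated by inputs in which one core makes almost all requests, so makespan may call for a different algorithm.

## A Proofs for lemmas in Section 5

### A.1 The execution tree

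Fix an online algorithm $\mathcal A$, a set $V$ of $M$ pages, and a first request in $V$ for each core. There are only constantly many choices of $V$ and the first requests. It therefore suffices to count the consistent inputs over $V$ for one such choice.

Let the anchor $c_i$ of $P_i$ be the first request of $P_{i+1}$, with indices modulo $p$. In a consistent input, $R_i$ is $c_i$-local, because any of its runs forms a window with the first requests of the other cores.

Given target lengths $n_1,\dots,n_p\in\{1,2,\dots,\infty\}$, we define a tree whose nodes are consistent inputs. The root consists of the first requests. At a node $v$, consider the cores that have not reached their targets. The *next core* is the one among them whose next request would be issued first under $\mathcal A$, with ties broken by index. The children of $v$ are the consistent inputs obtained by appending a page of $V$ to the sequence of the next core.

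Requests are thus added in order of issue. The duration of a request depends only on its page and on the steps before it is issued. So adding a request does not change earlier durations. If the new request is issued in step $t$, then $v$ determines $C_{t-1}$. The request takes exactly $\tau$ steps if its page is outside $C_{t-1}$, and between $1$ and $\tau$ steps otherwise.

**Weights.** Let $s_i(v)$ be the state of the $i$th sequence of $v$ with respect to $c_i$. Define
$$\mu(v)=z^{\mathcal A(v)}\prod_{i=1}^ph(s_i(v)).$$
Each child of $v$ has weight at least $\eta\mu(v)$, where $\eta=z^\tau h_{\min}/h_{\max}$.

Let $s$ be the state of the next core. Let $K$ be the set of letters that encode the pages of $C_{t-1}\cap V$ for this core, so that $|K|\le k$. By Lemma 5.1(a) and (b),
$$\sum_{v'\text{ child of }v}\frac{\mu(v')}{\mu(v)}\le\frac{z^\tau\sum_rh(s\cdot r)+(z-z^\tau)\sum_{r\in K}h(s\cdot r)}{h(s)}\le1.\tag{3}$$

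Call $v$ *leaky* if one of the following holds.

1. The node has no children.
2. Some page keeps the sequence of the next core local with respect to its anchor, but makes the input inconsistent.
3. The function $f$ is restrictive, the next core is in state $e=1^L$, and its anchor is not in $C_{t-1}$.

In the second case, the first inequality of (3) has slack at least $\eta$. In the third case $0\notin K$, so the second inequality has slack at least
$$(z-z^\tau)\,\frac{h(e\cdot0)-h(e\cdot k)}{h(e)}>0.$$
Hence there is a constant $\alpha\in(0,1)$, independent of $\mathcal A$ and the targets, such that the children of a leaky node $v$ weigh at most $(1-\alpha)\mu(v)$ in total.

An *antichain* is a set of nodes none of which is an ancestor of another.

**Proposition A.1.** *Suppose that every node at depth $0,B,\dots,(m-1)B$ has a leaky descendant, possibly itself, fewer than $B$ levels below it. Then every antichain of nodes of depth at least $mB$ satisfies*
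$$\sum_vz^{\mathcal A(v)}\le(h_{\max}/h_{\min})^p\,(1-\alpha\eta^B)^m.$$

*Proof.* The leaky descendant of such a node $v$ weighs at least $\eta^B\mu(v)$. By (3), the nodes $B$ levels below $v$ therefore weigh at most $(1-\alpha\eta^B)\mu(v)$ in total. The root weighs at most $h_{\max}^p$, so level $mB$ weighs at most $h_{\max}^p(1-\alpha\eta^B)^m$. By (3) again, an antichain at or below that level weighs no more. Finally, $\mu(v)\ge z^{\mathcal A(v)}h_{\min}^p$. ∎

**Scripts.** A *script* at $v$ gives each core $P_i$ an infinite continuation that keeps its sequence $c_i$-local. Following the script defines a downward path from $v$, which can end only at a leaky node.

Suppose that the next request at $v$ is issued in step $t$, and that $P_i$ is at least $\ell$ requests short of its target. Its $\ell$th scripted request is issued by step $t+\ell\tau$, and at most $p$ requests are issued per step. So unless the path ends first, that request is added within
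$$B(\ell)=p(\ell\tau+1)$$
levels.

### A.2 Proof of Lemma 5.3

**Two incompatible runs.** Let $w$ be least with $F(w)<2w$. Since $F(1)=p\ge2$ and $F(p)\le2p-1$, we have
$$2\le w\le p,\qquad w\le2w-2\le F(w)\le2w-1.$$
Take two different cores $P_i$ and $P_j$. Let $u_i$ consist of $c_i$ and $w-1$ further distinct pages of $V$. Let $u_j$ consist of $F(w)+1-w\le w$ distinct pages of $V$ outside $u_i$. There are enough pages, because $F(w)+1\le2p<M$.

No consistent input has $u_i$ as a run of $R_i$ and $u_j$ as a run of $R_j$, since they would put $F(w)+1$ pages in a window of size $w$.

Each of the two runs is local for its own anchor, however. It has at most $F(w)-1$ pages other than the anchor, and for $w'<w$ we have $w'\le2w'-1\le F(w')-1$. The following is therefore a script at every node. Cores $P_i$ and $P_j$ request their anchors $L$ times, then $u_i$ and $u_j$ respectively, and then their anchors forever. All other cores request their anchors forever.

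Put $B=B(L+p)$. If both $P_i$ and $P_j$ are at least $B$ requests short of their targets, the scripted path ends at a leaky node fewer than $B$ levels down.

**Counting.** Classify the inputs by the core $P_i$ that issues the last request, in order of step and then index, and by the lengths $n_j$ for $j\ne i$. Use these lengths as targets, together with $n_i=\infty$. Every input of the class is a node of this tree, because a further request of $P_i$ would come after all requests of the input.

Let $n=n_j$ be the largest finite target, and put $m=\lfloor(n-1)/B\rfloor$. At depth at most $(m-1)B$, core $P_j$ is at least $B$ requests short of its target. So Proposition A.1 applies.

The inputs of the class have depth at least $n-1\ge mB$. Those of cost exactly $T$ form an antichain, since cost increases along every edge. Their number is at most
$$z^{-T}(h_{\max}/h_{\min})^p(1-\alpha\eta^B)^{\lfloor(n-1)/B\rfloor}.$$
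There are at most $pn^{p-1}$ classes for each $n$, so the sum over all classes is $O(z^{-T})$. Summing over costs up to $T$ proves the lemma. None of the constants depends on $\mathcal A$. ∎

### A.3 Proof of Lemma 5.4

Let $J$ be as in Definition 5.3, and put
$$\ell=L+\tau(L+1)+JkL+2,\qquad B=B(\ell).$$
Fix finite targets. We claim that every node $v$ has a leaky descendant fewer than $B$ levels below it.

Let $P_i$ be the core that is furthest from its target. If it is fewer than $\ell$ requests short, then a leaf lies fewer than $p\ell\le B$ levels down.

**Forcing the anchor out.** Otherwise, choose distinct pages $y_1,\dots,y_k\in V\setminus\{c_i\}$, and use the following continuations.

- Every core first repeats its last page $L$ times.
- Each core other than $P_i$ then requests $y_1$ forever.
- Core $P_i$ requests $y_1^{\tau(L+1)}$, then $J$ *rounds* $y_1^Ly_2^L\cdots y_k^L$, and then $y_k$ forever.

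To see that this is a script, consider a run of length $w<L$. If it starts in the old part of a sequence, it has the same pages as an old run that is no longer. Otherwise it has at most $\min\{w,2\}\le F(w)-1$ distinct pages, where we use $F(2)\ge3$.

Let $t$ be the step of the next request at $v$. All initial repetitions end before step $t+(L+1)\tau$, and the first round starts no earlier than that step. So $c_i$ is never served from the first round on.

If $c_i$ is cached just before a round, then one of $y_1,\dots,y_k$ is not, and a fetch starts during that round. Since $\mathcal A$ is forgetful, $c_i$ is out of the cache by the end of the $J$ rounds. It does not return, because nobody requests it.

After $\ell-1$ scripted requests, $P_i$ has just requested $y_k$ a total of $L+1$ times in a row, so it is in state $e$. The node at which its $\ell$th request is next is therefore leaky. If the path ends earlier, it also ends at a leaky node. This proves the claim.

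**Counting.** If the targets sum to $n$, the inputs of these lengths lie at depth $n-p$. By Proposition A.1, they satisfy $\sum_Rz^{\mathcal A(R)}=O(\theta^n)$ for a constant $\theta<1$.

Choose $\varepsilon\in(0,1)$ with $\theta z^{-\varepsilon\tau}<1$. An input with $n$ requests costs at most $\tau n$, and at most $n^p$ vectors of lengths sum to $n$. Therefore
$$\sum_{R\in\mathcal I^f}z^{(1-\varepsilon)\mathcal A(R)}=O\Big(\sum_nn^p\,(\theta z^{-\varepsilon\tau})^n\Big)<\infty.$$
Each input of cost at most $T$ contributes at least $z^{(1-\varepsilon)T}$ to this sum. Hence $N_{\mathcal A}(T)=O(z^{-(1-\varepsilon)T})$. ∎
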